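# Nullity and invertibility for multi-parameter random simplicial complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernels of the signed and unsigned adjacency matrices of the multi-parameter random simplicial complex $Y_d(n,\mathbf p)$. The dimension $d\ge2$ is fixed, $p_1,\dots,p_{d-1}$ are bounded away from $0$, and $p_d$ is bounded away from $1$. Let $\lambda\ge1$ be the asymptotic mean degree of a $(d-1)$-cell. Both nullities are at least the number of maximal $(d-1)$-cells. For the signed matrix, we prove that equality has a sharp threshold at $\lambda=\frac{\log n}{d+1}+\log\log n$, and we identify the subcomplex that destroys it. For the unsigned matrix, equality holds with high probability on the strictly larger range $\lambda\ge(\frac{d-1}{d^2}+\varepsilon)\log n$, and this constant is optimal for $d=2$. Both matrices become invertible at $\lambda=d\log n$. For $C\log n\le\lambda\le n^c$, each is singular with probability $e^{-\Theta(\lambda)}$.

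## 1. Introduction and Background

The adjacency matrix of an Erdős–Rényi graph is well understood at the eigenvalue zero. Costello, Tao and Vu [CTV] proved that it is typically invertible when the graph is dense. Costello and Vu [CV1, CV2] found the invertibility threshold and described the kernel when the mean degree is logarithmic. Sparser graphs were treated in [DGM, GKSS]. In all these results the kernel is explained by explicit subgraphs, the simplest being isolated vertices.

The standard higher-dimensional analogue of this graph is the Linial–Meshulam complex [LM, MW]. Costa and Farber [CF] extended it by giving each dimension its own probability. Let $\mathbf p=(p_1,\dots,p_d)\in(0,1]^d$. To each $\rho\subseteq[n]$ with $2\le|\rho|\le d+1$, attach an independent Bernoulli variable $\chi_\rho$ of mean $p_{|\rho|-1}$. The *lower model* $Y=Y_d(n,\mathbf p)$ consists of the sets $\tau$ of size at most $d+1$ such that $\chi_\rho=1$ for all $\rho\subseteq\tau$ with $|\rho|\ge2$. The *upper model* $Z_d(n,\mathbf p)$ is generated by the sets $\rho$ with $\chi_\rho=1$. For $\mathbf p=(1,\dots,1,p)$, both reduce to the Linial–Meshulam complex.

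Knowles and Rosenthal [KR] proved the semicircle law for that complex. Later work treats its extreme eigenvalues [LR], linear statistics [KT] and bounded-degree limit [AKS2]. Adhikari, Kumar and Saha [AKS1] proved semicircle laws for the lower and upper models. They also observed that a maximal $(d-1)$-cell gives a zero row. Under their hypotheses, therefore,
$$\#\{\text{maximal }(d-1)\text{-cells}\}\ \le\ \text{nullity}\ =\ o(n^d).\tag{1.1}$$
They showed separately that the left side eventually vanishes when $p_d\gg\log n/n$.

In this work, we ask how far (1.1) can be improved. We show that its inequality is an equality well below the density at which maximal cells disappear, and we construct examples showing where this stops. We have not found an earlier invertibility theorem for these matrices in the literature when $d\ge2$, even for the Linial–Meshulam complex.

## 2. Main Results and Proof outlines

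A $j$-cell is a set of $j+1$ vertices, and $Y^j$ is the set of $j$-cells of $Y$. The *facets* of a $d$-cell are the $(d-1)$-cells inside it. The *degree* of $\sigma\in Y^{d-1}$ is the number of $d$-cells of $Y$ containing it. Cells of degree zero are *maximal*, and $N_{d-1}(Y)$ is their number.

**Definition 1.** If $\sigma$ is obtained from the $d$-cell $\tau=\{x_0<\dots<x_d\}$ by deleting $x_i$, put $[\tau:\sigma]=(-1)^i$. Let $\partial$ be the $Y^{d-1}\times Y^d$ matrix with these entries and zeros elsewhere, and let $D$ be the diagonal matrix of degrees. The *signed adjacency matrix* is $A_n^+=D-\partial\partial^t$. The *unsigned adjacency matrix* $A_n$ is its entrywise absolute value.

**Definition 2.** A *bare cone* is a pair $(W,x)$, with $W$ a set of $d+1$ vertices and $x\notin W$, such that every facet $\sigma$ of $W$ has degree one and satisfies $\sigma\cup\{x\}\in Y$. We write $B(Y)$ for the number of bare cones.

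### 2.1. Main Theorems

We first record the two closest earlier results. Neither is used in our proofs. The abbreviation w.h.p. means with probability tending to one.

**Result 3** ([AKS1, Theorems 4 and 7]). *Let $p_1,\dots,p_{d-1}$ be bounded away from zero. If $np_d\to\infty$ and $p_d\to0$, the rescaled spectral measures of $A_n$ and $A_n^+$ converge in probability to the semicircle law. If $p_d\gg\log n/n$, then $N_{d-1}(Y)\to0$ almost surely.*

**Result 4** ([CV1, CV2]). *Consider the adjacency matrix of $\mathcal G(n,p)$ with $p<1/2$. If $np\ge(\frac12+\varepsilon)\log n$, its nullity is w.h.p. the number of isolated vertices. If $np\ge\varepsilon\log n$, then w.h.p. every dependent set of rows contains $k=O(1)$ rows whose nonzero entries lie in fewer than $k$ columns.*

Throughout the paper, $d\ge2$ and $\varepsilon>0$ are fixed, and we assume
$$\min_{1\le r\le d-1}\liminf_n p_r>0,\qquad\limsup_n p_d<1.\tag{A}$$
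The mean degree of a $(d-1)$-cell is asymptotic to
$$\lambda=n\prod_{r=1}^dp_r^{\binom dr}.$$

**Theorem 5.** *Assume (A) and $\lambda\ge(\frac{d-1}{d^2}+\varepsilon)\log n$. Then w.h.p.*
$$\dim\ker A_n=N_{d-1}(Y),\qquad\dim\ker A_n^+=N_{d-1}(Y)+B(Y).$$

The next theorem shows where maximal cells stop explaining the kernel.

**Theorem 6.** *Assume (A) and $\lambda\ge1$.*

*(i) Put $\omega_n=\lambda-\frac{\log n}{d+1}-\log\log n$. The difference $\dim\ker A_n^+-N_{d-1}(Y)$ is zero w.h.p. if $\omega_n\to\infty$, and tends to infinity in probability if $\omega_n\to-\infty$. It converges in law to $\mathrm{Poisson}(\xi)$ if*
$$\xi_n:=\frac{n^{d+2}p_d^{d+1}e^{-(d+1)\lambda}}{(d+1)!}\prod_{r=1}^{d-1}p_r^{\binom{d+2}{r+1}}\longrightarrow\xi\in(0,\infty).$$

*(ii) The difference $\dim\ker A_n-N_{d-1}(Y)$ tends to infinity in probability if $\lambda\le(\frac d{d^3+1}-\varepsilon)\log n$. For $d=2$, it does so whenever $\lambda\le(\frac14-\varepsilon)\log n$.*

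Since $\frac{d-1}{d^2}<\frac1{d+1}$, there is a range in which the two matrices obey the same semicircle law but have different nullities. For $d=2$, the signed and unsigned threshold constants are $1/3$ and $1/4$. For $d\ge3$, we do not determine the unsigned constant.

The $d+1$ dependent rows of a bare cone occupy $\binom{d+1}2\ge d+1$ columns. Thus the second part of Result 4 fails in higher dimensions.

**Theorem 7.** *Assume (A). The following hold for each of $A_n$ and $A_n^+$.*

*(i) The matrix is w.h.p. invertible if $\lambda-d\log n\to\infty$, and w.h.p. singular if $\lambda-d\log n\to-\infty$. If $\lambda-d\log n\to x\in\mathbb R$ and $\prod_{r<d}p_r^{\binom d{r+1}}\to a$, its nullity converges in law to $\mathrm{Poisson}(ae^{-x}/d!)$.*

*(ii) Let $\kappa=\frac1{24(d+2)}$. There are constants $c,C,C_0>0$ such that, for large $n$ and $\lambda\ge C_0\log n$,*
$$e^{-C\lambda}\le\mathbb P(\text{the matrix is singular})\le e^{-c\min(\lambda,n^\kappa)}.$$

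By the Borel–Cantelli lemma, (A) and $p_d\gg\log n/n$ imply that almost surely both matrices are invertible for all large $n$. Under (A), this strengthens the second part of Result 3.

Theorem 5 rests on the following structural statement.

**Theorem 8.** *Assume (A) and $\lambda\ge\varepsilon\log n$. There is a constant $s_0$ such that w.h.p. the kernel of each matrix is spanned by kernel vectors whose supports are inclusion-minimal and have size and total degree at most $s_0$.*

The differences in Theorem 6 and the number of bare cones depend only on the set of $d$-cells. In the upper model, this set is that of a Linial–Meshulam complex. This gives the following corollary.

**Corollary 9.** *If $\limsup p_d<1$, Theorems 5 and 6 hold for $Z_d(n,\mathbf p)$ with arbitrary $p_1,\dots,p_{d-1}$, where $\lambda$ and $\xi_n$ are computed from $(1,\dots,1,p_d)$.*

### 2.2. Technical difficulties and proof strategy

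Two features separate this problem from the graph case.

(i) The proofs in [CTV, CV1, CV2] reveal one row and column at a time. Here a single $d$-cell determines a whole $(d+1)\times(d+1)$ block, and a new vertex adds about $n^{d-1}$ rows while also changing old entries.

(ii) Small sets of rows can be dependent through cancellation, so expansion alone does not describe the kernel.

**Proof strategy.** We count kernel vectors modulo a large prime $q$, as Huang [Hu] and Mészáros [Me] did for regular graphs. Fourier expansion gives a sum over pairs of vectors, as in work on symmetric matrices with independent entries [Wo, JLY].

The main step shows that pairs of vectors with large supports contribute negligibly. We use pinning [Mo, RT] to reduce this to an entropy inequality on a single $d$-cell. Pinning has previously been applied to free energies in [JKR] and to ranks in [CEGHR]. The proof of the entropy inequality adapts the sumset argument of Halász [Ha]. We then show that minimal kernel vectors with small support have bounded support. Finally, an isoperimetric inequality for finite complexes determines which of them can occur.

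**Outline of the paper.** Section 3 contains preliminary lemmas, and Section 4 proves the Fourier estimate. Theorem 7(ii) is proved in Section 5 and Theorem 8 in Section 6. Section 7 gives the examples and the extremal inequality. Section 8 completes the remaining proofs.

### 2.3. Notations and conventions

(i) Positive constants $c,C$ may change from line to line and depend on fixed parameters, including the bounds in (A). We take $n$ large.

(ii) We put $\Sigma=Y^{d-1}$, $N=|\Sigma|$ and $\Delta=\lambda/p_d\asymp n$. The set $\Gamma$ consists of all $d$-cells on $[n]$ whose facets lie in $\Sigma$. Thus $Y^d=\{\tau\in\Gamma:\chi_\tau=1\}$.

(iii) In the unsigned case, we replace every sign $[\tau:\sigma]$ by $1$. Then $M=\partial\partial^t-D$ is $-A_n^+$ or $A_n$, and $M=\sum_{\tau\in Y^d}M_\tau$. Here $M_\tau$ has entry $[\tau:\sigma][\tau:\sigma']$ at each pair of distinct facets of $\tau$, and zeros elsewhere.

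(iv) We write $\nabla f(\tau)=\sum_{\sigma\subset\tau}[\tau:\sigma]f(\sigma)$. Over any field, $Mf=0$ means
$$\sum_{\tau\in Y^d,\ \tau\supset\sigma}[\tau:\sigma]\nabla f(\tau)=\deg(\sigma)f(\sigma)\qquad(\sigma\in\Sigma).\tag{2.1}$$

(v) For $x\in\mathbb F_q$, we put $e(x)=\exp(2\pi ix/q)$, and $\|x\|$ is the distance from $x/q$ to $\mathbb Z$. The kernel over $\mathbb F_q$ is $\ker_q$. We write $\ell=\log q$, and $H$ denotes Shannon entropy.

## 3. Combinatorial objects and Preliminary lemmas

A *circuit* is an inclusion-minimal support of a nonzero kernel vector. Every kernel vector is a linear combination of kernel vectors supported on circuits inside its support. The circuits of size one are the maximal cells, and larger circuits contain no maximal cell.

**Lemma 10.** *With probability at least $1-e^{-cn^{1/3}}$, the following hold.*

*(a) Every $\sigma\in\Sigma$ lies in between $\Delta-n^{2/3}$ and $\Delta+n^{2/3}$ cells of $\Gamma$.*

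*(b) For every set $W$ of at most $3d$ vertices, at least $cn$ vertices $v\notin W$ satisfy $\chi_{\rho\cup\{v\}}=1$ for all $\rho\subseteq W$ with $1\le|\rho|\le d-1$.*

*Proof.* The count in (a) is $\mathrm{Bin}(n-d,\Delta/n)$. The count in (b) is binomial with success probability bounded below. Apply Hoeffding's inequality and a union bound. ∎

From here to the end of Section 6, we fix values of $\chi_\rho$, $|\rho|\le d$, satisfying (a) and (b). All estimates are uniform in these values. Building cells one vertex at a time by (b) gives $N\ge cn^d$.

Fix $0<\gamma\le1/12$ and put $\Theta=n^{\gamma/(d+2)}$. Let $\mathcal S$ be the set of vectors in $\mathbb F_q^\Sigma$ with at most $n^{d-\gamma}$ nonzero entries.

**Lemma 11.** *Let $0<t\le n^{d-\gamma}$. Suppose $S\subseteq\Sigma$ and $T\subseteq\Gamma$ satisfy $|S|\le\Theta t$ and $|T|\le nt$. Let $U$ consist of $S$ and all facets lying in more than $n/\Theta$ cells of $T$. Then at most $Cnt\Theta^{-1/d}$ cells of $\Gamma$ have all their facets in $U$.*

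*Proof.* We have $|U|\le(d+2)\Theta t$. By the Kruskal–Katona theorem, at most $C|U|^{1+1/d}$ cells have all their facets in $U$. Now use $t^{1/d}\le n\Theta^{-(d+2)/d}$. ∎

**Lemma 12.** *Every random symmetric $\Sigma\times\Sigma$ matrix $M$ over $\mathbb F_q$ satisfies*
$$\mathbb E|\ker_qM|\le2\,\mathbb E|\mathcal S\cap\ker_qM|+q^{-N}\sum_{f,g\notin\mathcal S}\big|\mathbb E\,e(g^tMf)\big|+o(1).$$

*Proof.* We have $|\ker_qM|=q^{-N}\sum_{f,g}e(g^tMf)$. The terms with $f\in\mathcal S$ sum to $|\mathcal S\cap\ker_qM|$. By symmetry, so do those with $g\in\mathcal S$. The terms counted twice have total modulus at most $q^{-N}(Nq)^{2n^{d-\gamma}}=o(1)$. ∎

## 4. Fourier estimate for vectors of large support

The main result of this section is the following.

**Proposition 13.** *There are $C_*,q_0$, depending only on $d$, with the following property. Let $q\ge q_0$ be prime, and suppose $\beta>0$ and $\Gamma'\subseteq\Gamma$ satisfy*
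$$\ell\le n^\gamma,\qquad\beta\Delta\ge C_*(\ell+3\gamma\log n),\qquad|\Gamma\setminus\Gamma'|\le n^{d+1-4\gamma}.$$
*Then*
$$\Xi:=\sum_{f,g\notin\mathcal S}\exp\Big(-\beta\sum_{\tau\in\Gamma'}\|g^tM_\tau f\|^2\Big)\le q^N\exp(-cn^{d-2\gamma}).$$

On $\mathbb F_q^2$, define $\langle(x,y),(x',y')\rangle=xy'+x'y$, and put
$$Q(h_0,\dots,h_d)=\sum_{i<j}\langle h_i,h_j\rangle.$$
If $\tau$ has facets $\sigma_0,\dots,\sigma_d$, then $g^tM_\tau f$ is the value of $Q$ at $h_i=[\tau:\sigma_i](f(\sigma_i),g(\sigma_i))$. We first treat one cell with independent inputs.

**Lemma 14.** *There are $C_1,q_0$, depending only on $d$, with the following property. Let $q\ge q_0$ be prime, let $h_0,\dots,h_d$ be independent random elements of $\mathbb F_q^2$, and put $\eta=\mathbb E\|Q(h_0,\dots,h_d)\|^2$. Then at least one of the following holds.*

*(i) $\sum_iH(h_i)\le(d+1)\ell-1+C_1\eta\ell$.*

*(ii) There is a coordinate axis $V$ such that, for every $i$,*
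$$\mathbb P(h_i\notin V)\le\min(C_1\eta,1/100),\qquad\mathbb P(h_i\ne0)\ge1/20.$$

*Proof.* Since $H(h_i)\le2\ell$, taking $C_1$ large allows us to assume that $\eta$ is below any prescribed constant depending on $d$.

**Step 1: a bound for pairs.** For $0<u<1$, keep the lightest atoms of the law of $h_i$ up to total mass $u$, splitting an atom if necessary. Normalize to obtain a probability measure $\mu_{i,u}\le u^{-1}\mathrm{law}(h_i)$. Let $w_i(u)$ be the original mass of the last atom kept. Then $w_i(u)\ge u\|\mu_{i,u}\|_\infty$ and $H(h_i)=-\int_0^1\log w_i(u)\,du$. Hence, for $i\ne j$,
$$H(h_i)+H(h_j)\le2\ell+2-\int_0^1\log\Lambda_{ij}(u)\,du,$$
where $\Lambda_{ij}(u)=q^2\|\mu_{i,u}\|_\infty\|\mu_{j,1-u}\|_\infty$.

Replace the laws of $h_i,h_j$ by $\mu_{i,u},\mu_{j,1-u}$. If $u(1-u)\ge40\eta$, then under the new laws
$$\operatorname{Re}\mathbb E\,e(Q)\ge1-\frac{2\pi^2\eta}{u(1-u)}\ge\frac12.$$
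With the other variables fixed, $Q$ is $\langle h_i,h_j\rangle$ plus a function of $h_i$ and a function of $h_j$. The matrix $(e(\langle x,y\rangle))_{x,y}$ has operator norm $q$, so $|\mathbb E\,e(Q)|\le\Lambda_{ij}(u)^{1/2}$. Thus $\Lambda_{ij}\ge1/4$ outside a set of measure at most $160\eta$. Since $\Lambda_{ij}\ge q^{-2}$ everywhere,
$$H(h_i)+H(h_j)\le2\ell+4+320\eta\ell.\tag{4.1}$$

Put $L=e^{2d(2d+3)}$. If some $\Lambda_{ij}$ is at least $L$ throughout $[1/4,3/4]$, the bound for that pair improves by $\frac12\log L$. Summing over pairs and dividing by $d$ then gives (i). We may therefore choose, for each pair, a point $u_{ij}=1-u_{ji}\in[1/4,3/4]$ with $\Lambda_{ij}(u_{ij})<L$.

**Step 2: concentration on affine lines.** Fix $i\ne j$, and write $\mu=\mu_{i,u_{ij}}$ and $\nu=\mu_{j,u_{ji}}$. Define the symmetric, subadditive function
$$|x|_\nu=\big(\mathbb E_{y,y'\sim\nu}\|\langle x,y-y'\rangle\|^2\big)^{1/2}.$$
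For independent copies $h_i',h_j'$, the quantity $\langle h_i-h_i',h_j-h_j'\rangle$ is an alternating sum of four values of $Q$. Since $\nu\le4\,\mathrm{law}(h_j)$, this gives $\mathbb E|h_i-h_i'|_\nu^2\le256\eta$.

Let $k=\lceil13L\rceil$ and $U=\{x:|x|_\nu\le1/(7k)\}$. By Markov's inequality, some $a\in\mathbb F_q^2$ satisfies
$$\mathbb P(h_i\notin a+U)\le C\eta\le1/100.\tag{4.2}$$
In particular, $\mu(a+U)\ge1/2$. On the $k$-fold sumset $kU$, we have $|\mathbb E_{y\sim\nu}e(\langle x,y\rangle)|^2\ge1-2\pi^2/49>1/2$. Parseval's identity now gives
$$|kU|\le2q^2\|\nu\|_\infty\le\frac{2L}{\|\mu\|_\infty}\le4L|U|.\tag{4.3}$$

Suppose $kU$ is not the whole subgroup generated by $U$. In the corresponding Cayley graph, choose points at distances $0,3,6,\dots$ from zero, up to distance $k-1$. The translates of $U$ by these points are disjoint subsets of $kU$. Hence $|kU|\ge k|U|/3$, contradicting (4.3). Therefore $V_{ij}:=kU$ is a subspace.

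If $V_{ij}=0$, then (4.2) gives $H(h_i)\le\log2+C\eta\ell$. By (4.1), the other $d\ge2$ entropies sum to at most $d(\ell+2+160\eta\ell)$, so (i) holds for large $q$. If $V_{ij}=\mathbb F_q^2$, then $\|\nu\|_\infty\ge1/2$. Applying (4.3) to $(j,i)$ gives $|V_{ji}|\le4L<q$, so $V_{ji}=0$ and (i) holds again.

We may thus assume that each $h_i$ lies in an affine line $a_i+V_i$, except with the probability in (4.2). Conditioning the corresponding $\mu$ on this line gives a probability measure $\mu_i$ with
$$\mu_i\le8\,\mathrm{law}(h_i),\qquad\|\mu_i\|_\infty\le4L/q.$$

**Step 3: the lines are one axis.** Parametrize the lines as $a_i+t_iv_i$. Then $Q$ is a polynomial in $t_0,\dots,t_d$ of degree at most two, affine in each variable.

Suppose it is nonconstant. Then the coefficient of some $t_i$ is a nonzero affine function of the other variables. For uniform $t_0,\dots,t_d$, it follows that $\mathbb P(\|Q\|\le\zeta)\le2\zeta+2/q$. Take $\zeta=(4L)^{-d-1}/8$ and $q\ge1/\zeta$. Under $\bigotimes_i\mu_i$, this event has probability at most $1/2$. Hence $8^{d+1}\eta\ge\zeta^2/2$, which is false for small $\eta$.

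So the polynomial is constant, and
$$\langle v_i,v_j\rangle=0\quad(i\ne j),\qquad\Big\langle v_i,\sum_{j\ne i}a_j\Big\rangle=0.$$
Three or more pairwise orthogonal lines in this plane must equal one line $V=V^\perp$. As $q$ is odd, $V$ is a coordinate axis. Modulo $V$, the second set of equations says that every $a_i$ equals $\sum_ja_j$. Thus $da_i\in V$, and so $a_i\in V$. Now (4.2) and $\mathbb P(h_i\ne0)\ge(1-4L/q)/8$ give (ii). ∎

*Proof of Proposition 13.* Choose $f,g\notin\mathcal S$ with probability proportional to their summand in $\Xi$, and put $h_\sigma=(f(\sigma),g(\sigma))$. Then
$$\log\Xi=H(h)-\beta\mathcal E,\qquad\mathcal E=\sum_{\tau\in\Gamma'}\mathbb E\|g^tM_\tau f\|^2.\tag{4.4}$$

**Step 1: pinning.** Take independent uniform vertices $v_1,v_2,\dots$, independent of $h$. Let $\mathcal F_k$ record $v_1,\dots,v_k$ and all $h_\sigma$ for which $\sigma$ contains one of them. Every facet of $\sigma\cup\{v\}$ other than $\sigma$ contains $v$. Writing $I$ for mutual information, we get
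$$H(h_\sigma\mid\mathcal F_k)-H(h_\sigma\mid\mathcal F_{k+1})\ge\frac1n\sum_{\tau\in\Gamma,\ \tau\supset\sigma}I\big(h_\sigma;(h_{\sigma'})_{\sigma'\subset\tau,\,\sigma'\ne\sigma}\mid\mathcal F_k\big).$$

Let $D_\tau$ be the relative entropy of the conditional law of $(h_\sigma)_{\sigma\subset\tau}$ with respect to the product of its marginals. By the chain rule, $\mathbb ED_\tau$ is at most the sum of the $d+1$ mutual informations belonging to $\tau$. Sum over $\sigma$ and telescope in $k$. This yields some $k\le\sqrt n$ for which
$$\sum_{\tau\in\Gamma}\mathbb ED_\tau\le2\sqrt n\,N\ell.\tag{4.5}$$
Fix this $k$. At most $kn^{d-1}$ values of $h$ are recorded, so
$$H(h)\le2n^{d-1/2}\ell+\sum_\sigma H(h_\sigma\mid\mathcal F_k).\tag{4.6}$$

Let $\eta_\tau$ be the mean of $\|g^tM_\tau f\|^2$ under the product of the conditional marginals. For probability vectors $P,P'$, the relative entropy is at least $\|\sqrt P-\sqrt{P'}\|_2^2$. The triangle inequality in $\ell^2$, together with $\|x\|\le1/2$, therefore gives
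$$\eta_\tau\le2\,\mathbb E\big[\|g^tM_\tau f\|^2\mid\mathcal F_k\big]+D_\tau.\tag{4.7}$$

**Step 2: the entropy deficit.** In this step, condition on an outcome of $\mathcal F_k$. Apply Lemma 14 to each $\tau\in\Gamma'$, with the product of the laws of $[\tau:\sigma]h_\sigma$. Call $\tau$ *aligned* if (ii) holds, and put $\pi_\tau=\max_{\sigma\subset\tau}\mathbb P(h_\sigma\notin V)$ for its axis $V$. For all other $\tau\in\Gamma$, put $\pi_\tau=1$.

Write $\ell_*=\ell+3\gamma\log n$. If $\mathbb P(h_\sigma\notin V)=a$, then
$$H(h_\sigma)\le\ell+a\ell+a\log(e/a)\le\ell+a\ell_*+n^{-3\gamma},$$
because $a\log(e/a)\le ax+e^{-x}$ for all $x$. In both cases of Lemma 14, we obtain
$$\sum_{\sigma\subset\tau}(H(h_\sigma)-\ell)\le C_2\ell_*\eta_\tau+(d+1)n^{-3\gamma}-\pi_\tau,$$
with $C_2=(d+2)C_1$. For $\tau\notin\Gamma'$, the left side is at most $(d+2)\ell-\pi_\tau$. Sum over $\tau$, using Lemma 10(a) and $|H(h_\sigma)-\ell|\le\ell$. This gives
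$$\sum_\sigma H(h_\sigma)\le N\ell+\frac{C_2\ell_*}\Delta\sum_{\tau\in\Gamma'}\eta_\tau-\frac1\Delta\sum_{\tau\in\Gamma}\pi_\tau+O(n^{d-3\gamma}).\tag{4.8}$$

We next bound $\sum_\tau\pi_\tau$ from below. Given $\sigma,\sigma'\in\Sigma$, Lemma 10(b) provides at least $cn^d$ tuples $w=(w_1,\dots,w_d)$ of new vertices such that all $d$-element subsets of $\sigma\cup w$ and of $\sigma'\cup w$ lie in $\Sigma$. Replace the vertices of $\sigma$, in increasing order, by $w_1,\dots,w_d$, and do the same for $\sigma'$. This gives a chain of $2d$ cells of $\Gamma$ from $\sigma$ to $\sigma'$, in which consecutive cells share a facet.

Two aligned cells sharing a facet have the same axis, since $2/100<1/20$. So if the whole chain is aligned, either $\mathbb P(f(\sigma)\ne0)$ or $\mathbb P(g(\sigma')\ne0)$ is bounded by one of its $\pi_\tau$. Otherwise some $\pi_\tau$ equals $1$. In every case,
$$\mathbb P(f(\sigma)\ne0)\,\mathbb P(g(\sigma')\ne0)\le\sum_{\tau\text{ in the chain}}\pi_\tau.$$
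Each $\tau$ occurs for $O(n^{2d-1})$ triples $(\sigma,\sigma',w)$. Since $f,g\notin\mathcal S$, summing over triples gives $\sum_\tau\pi_\tau\ge cn^{d+1-2\gamma}$.

**Step 3: conclusion.** Average (4.8) and use (4.5)–(4.7). The errors from pinning are $O(n^{d-1/2+2\gamma})=O(n^{d-3\gamma})$, so
$$H(h)\le N\ell+\frac{2C_2\ell_*}\Delta\,\mathcal E-cn^{d-2\gamma}+O(n^{d-3\gamma}).$$
With $C_*=2C_2$, the proposition follows from (4.4). ∎

## 5. Proof of invertibility for $\lambda\ge C_0\log n$

In this section, take $\gamma=1/12$, so that $\Theta=n^{2\kappa}$. Write $p=p_d$.

**Lemma 15.** *Let $q>d$, and let $f\in\mathcal S$ have support $S$ of size $s\ge1$. Put $T=\{\tau\in\Gamma:\nabla f(\tau)\ne0\}$ and $t=|T|/n$. Then*
$$\mathbb P(Mf=0)\le\exp\big(-cs-ct\min(\lambda,\Theta)\big).$$

*Proof.* Let $k_\sigma$ count the $\tau\in\Gamma$ with $(M_\tau f)(\sigma)\ne0$, and put $w=\sum_\sigma\min(1,pk_\sigma)$. We first show that $\mathbb P(Mf=0)\le e^{-cw}$.

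For $R\subseteq\Sigma$, let $k'_\sigma$ count those of the $k_\sigma$ cells whose set of facets meets $R$ exactly in $\{\sigma\}$. For a uniformly random $R$, its mean is $2^{-d-1}k_\sigma$. Also, $\min(1,pk')\ge(k'/k)\min(1,pk)$ for $k'\le k$. So some $R$ satisfies $\sum_\sigma\min(1,pk'_\sigma)\ge2^{-d-1}w$.

Condition on all cells with at least two facets in $R$. The entries $(Mf)(\sigma)$, $\sigma\in R$, are then independent. Each contains $k'_\sigma$ independent Bernoulli terms with nonzero coefficients. Retain $\min(k'_\sigma,\lceil1/p\rceil)$ of these and condition on the rest. The events that none of the retained terms is present, and that exactly one is present, give different values. Each has probability at least $c\min(1,pk'_\sigma)$. Thus the entry vanishes with probability at most $1-c\min(1,pk'_\sigma)$, and the claim follows.

It remains to bound $w$. On the facets of $\tau$, the matrix $M_\tau$ has determinant $\pm d\ne0$. Hence $M_\tau f\ne0$ for each of the at least $cns$ cells with a facet in $S$. Since $k_\sigma\le n$ and $p\ge1/n$, we get $w\ge cs$. This finishes the proof if $s\ge\Theta t$.

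Otherwise Lemma 11 applies, because $t\le s\le n^{d-\gamma}$. At least $nt/2$ cells of $T$ then have a facet outside its set $U$. For $\sigma\notin U$, the number $k_\sigma$ counts the cells of $T$ containing $\sigma$, and is at most $n/\Theta$. Consequently $w\ge\frac{nt}2\min(p,\Theta/n)$, as required. ∎

*Proof of Theorem 7(ii).* A fixed $(d-1)$-cell is present and maximal with probability at least $c(1-\lambda/n)^{n-d}\ge e^{-C\lambda}$. This is the lower bound.

For the upper bound, let $c_1$ be small and $C_0$ large. By Bertrand's postulate, choose a prime $q$ with
$$\tfrac12c_1\min(\lambda,n^\kappa)\le\ell\le c_1\min(\lambda,n^\kappa).$$
The choice of $c_1$ and $C_0$ makes $\log(Nq)/\min(\lambda,\Theta)$ smaller than any prescribed constant. We claim that
$$\sum_{0\ne f\in\mathcal S}\mathbb P(Mf=0)=o(1).\tag{5.1}$$

Suppose first that $s\le\Delta/3$. Each $\sigma\in S$ lies in at least $\Delta/2$ cells of $\Gamma$ with no other facet in $S$, so $t\ge cs$. There are at most $(Nq)^s$ vectors with support size $s$. By Lemma 15, these vectors contribute $o(1)$ in total.

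For $s>\Delta/3$, we encode $f$ by a variant of the coning argument in [MW]. Choose $k=\lceil\sqrt n\rceil$ independent uniform vertices $v_1,\dots,v_k$. If $\sigma$ contains none of them and some $\sigma\cup\{v_i\}$ lies in $\Gamma$, put $\Phi f(\sigma)=\nabla f(\sigma\cup\{v_i\})$ for the first such $i$. Otherwise put $\Phi f(\sigma)=f(\sigma)$.

The map $\Phi$ is injective, because it leaves the values on the other facets of $\sigma\cup\{v_i\}$ unchanged. The first cell $\sigma\cup\{v_i\}$ lying in $\Gamma$, when there is one, is uniform among the cells of $\Gamma$ containing $\sigma$. Hence
$$\mathbb E|\operatorname{supp}\Phi f|\le s\big(dk/n+(1-c)^k\big)+Ct\le C(t+s/\sqrt n).$$
So at most $n^k(Nq)^{C(t+s/\sqrt n)}$ vectors have given values of $s$ and $t$. By Lemma 15, they contribute at most $e^{-cs}\le e^{-c'n}$. There are polynomially many pairs $(s,t)$, which proves (5.1).

Finally, $|1-p+pe(x)|\le\exp(-8p(1-p)\|x\|^2)$. Apply Proposition 13 with $\Gamma'=\Gamma$ and $\beta=8p(1-p)$. Together with Lemma 12 and (5.1), it gives $\mathbb E|\ker_qM|\le2+o(1)$. A singular integer matrix has $|\ker_qM|\ge q$, so the singularity probability is at most $3/q$. Adding the exceptional probability in Lemma 10 completes the proof. ∎

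## 6. Proof of Theorem 8

By Theorem 7(ii), we may assume $\varepsilon\log n\le\lambda\le C_0\log n$. Fix a prime $q\in(\log^2n,2\log^2n]$.

We generate $Y^d$ in two rounds. Define $r\in[2p_d/3,p_d]$ by $(1-r)(1-r/2)=1-p_d$. Let $G_0,G_1$ be independent subsets of $\Gamma$, each containing every cell independently with probability $r$. Toss a fair coin for each cell of $G_1$. Let $Y^d$ consist of $G_0$ and the cells showing heads. Put $G=G_0\cup G_1$ and
$$\mathcal L=\{\sigma\in\Sigma:\sigma\text{ lies in at most }\lambda/4\text{ cells of }G_0\}.$$
Chernoff's inequality gives $\mathbb P(\sigma\in\mathcal L)\le e^{-\lambda/16}$. This bound remains valid if $O(1)$ cells are ignored in the degree count.

Step 1 controls the circuits of size at most $n^{d-\gamma}$ for all outcomes of the coins. Step 2 uses the coins to exclude further kernel vectors.

### 6.1. Step 1

**Lemma 16.** *There is $s_0$ such that w.h.p. $(G_0,G_1)$ has the following property. For every outcome of the coins, each circuit over $\mathbb F_q$ of size at most $n^{d-\gamma}$ lies in $\mathcal L$, and has size and total degree at most $s_0$.*

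*Proof.* Throughout, $S\subseteq\Sigma$ has size $s\in[1,n^{d-\gamma}]$, and $\Gamma(S)$ is the set of cells of $\Gamma$ with a facet in $S$. Call $\tau\in G\cap\Gamma(S)$ *enclosed* if each of its facets outside $S$ lies in another cell of $G\cap\Gamma(S)$. Let $E(S)$ count the enclosed cells, and put $\theta=\gamma/(5d(d+2))$.

**Claim.** For fixed $S$ and $x\ge s/(d+1)$, we have $\mathbb P(E(S)\ge x)\le n^{-\theta x}$.

Take $U$ from Lemma 11 with $T=\Gamma(S)$ and $t=s$. Let $y\ge x/2$ be an integer, so that $s\le2(d+1)y$. The probability that at least $y$ cells of $G$ have all their facets in $U$ is at most
$$\frac{(Cs\Theta^{-1/d}\log n)^y}{y!}\le\Theta^{-y/(2d)}.$$

Join two cells of $\Gamma(S)$ if they share a facet outside $U$. This graph has maximum degree at most $(d+1)n/\Theta$. Every enclosed cell with a facet outside $U$ is non-isolated in the subgraph induced by $G$. A graph on $y$ vertices without isolated vertices has a dominating set of size $j\le y/2$. Choosing this set first, we bound the probability of exactly $y$ non-isolated cells by
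$$\sum_{j\le y/2}\frac{(Cs\log n)^j}{j!}\,\frac{(Cj\Theta^{-1}\log n)^{y-j}}{(y-j)!}\le(C\log n)^y\Theta^{-y/2}\le\Theta^{-y/3}.$$
If $E(S)\ge x$, one of the two counts is at least $x/2$. Summing the bounds proves the claim.

Put $\alpha=\theta/(2(d+1)(d+2))$. Call $\sigma\in S$ *light* if every $(d-1)$-element subset of $\sigma$ lies in at most $n^{1-\alpha}$ members of $S$. A *walk* is a sequence in $\Sigma$ whose consecutive unions belong to $G$. Put $b=\lceil16d/\varepsilon\rceil$ and $R=\lceil16b/\alpha\rceil$. We show that w.h.p. the following hold for all $S$.

1. $E(S)\le Cs$.
2. If at most $\alpha s$ members of $S$ are light, then $E(S)<s/(d+1)$.
3. At most $Cs$ cells of $G$ contain both a light member of $S$ and another member of $S$.
4. All degrees in $G$ are at most $\log^2n$, and a walk of at most $R$ steps visits at most $b$ distinct members of $\mathcal L$.

Property 1 follows from the claim with $x=(d+1)s/\theta$, since there are at most $n^{ds}$ sets of size $s$.

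For property 2, at most $ds/n^{1-\alpha}$ sets of size $d-1$ violate the lightness condition. They can be chosen in $e^{o(s)}$ ways, and together they lie in at most $dsn^\alpha$ members of $\Sigma$. Thus the number of sets $S$ in question is at most
$$e^{o(s)}(edn^\alpha)^sn^{d\alpha s}\le n^{(d+2)\alpha s}.$$
Now apply the claim with $x=s/(d+1)$.

For property 3, there are at most $dsn^{1-\alpha}$ candidate cells. The probability that at least $y\ge s$ of them belong to $G$ is at most $n^{-\alpha y/2}$. Take $y=\lceil2(d+1)s/\alpha\rceil$ and a union bound.

The degree bound in property 4 follows from Chernoff's inequality. Each step of a walk either reuses a $d$-cell or chooses a new one, so the expected number of walks is $O(n^d\log^Rn)$. Given a walk and $b+1$ distinct members of it, ignore the $O(1)$ cells used by the walk or containing two of these members. The remaining degree counts are independent. All $b+1$ members therefore lie in $\mathcal L$ with probability at most $e^{-(b+1)\lambda/16}\le n^{-d-\varepsilon/16}$, which suffices.

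Assume now that properties 1–4 hold, and let $S$ be a circuit with kernel vector $f$. The case $s=1$ is immediate, so let $s\ge2$. All degrees on $S$ lie between $1$ and $q-1$. By (2.1), every member of $S$ lies in a cell $\tau\in Y^d$ with $\nabla f(\tau)\ne0$, and every such cell is enclosed. Thus $E(S)\ge s/(d+1)$. By property 2, more than $\alpha s$ members of $S$ are light.

A cell of $Y^d$ containing exactly one member of $S$ has $\nabla f\ne0$. By properties 1 and 3, the light members therefore have total degree at most $Cs$. At most $4Cs/\lambda$ of them lie outside $\mathcal L$.

Join two members of $S$ if their columns have nonzero entries in a common row. This graph is connected, by minimality of $S$. Touring a spanning tree gives a walk of at most $4s$ steps that visits all of $S$. Property 4 then gives $|S\cap\mathcal L|\le b(4s/R+1)$. Altogether,
$$\alpha s<4Cs/\lambda+\alpha s/4+b,$$
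so $s\le2b/\alpha$. All members of $S$ are consequently light. Their total degree is bounded, and hence $S\subseteq\mathcal L$. ∎

### 6.2. Step 2

Choose $\gamma<\min(1/12,\varepsilon/64)$ so small that $r\Delta\ge C_*(\ell+3\gamma\log n)$. Let $\Gamma'$ consist of the cells of $\Gamma\setminus G_0$ with no facet in $\mathcal L$. This set depends only on $G_0$. By Markov's inequality, w.h.p.
$$|\mathcal L|\le n^{d-\gamma},\qquad|\Gamma\setminus\Gamma'|\le n^{d+1-4\gamma}.$$

Let $\mathcal G$ record $G_0$, $G_1$ and the coins outside $\Gamma'$. It determines the columns of $M$ indexed by $\mathcal L$. It therefore determines the space $\mathcal K$ of kernel vectors over $\mathbb F_q$ supported in $\mathcal L$. By Lemma 16, w.h.p. $\mathcal S\cap\ker_qM=\mathcal K$ for all outcomes of the remaining coins. Moreover,
$$\big|\mathbb E[e(g^tMf)\mid\mathcal G]\big|\le\prod_{\tau\in G_1\cap\Gamma'}\big(1-\|g^tM_\tau f\|^2\big).$$
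Given $G_0$, the mean of the right side is at most $\exp(-r\sum_{\tau\in\Gamma'}\|g^tM_\tau f\|^2)$. Proposition 13 with $\beta=r$, Markov's inequality and Lemma 12 show that w.h.p.
$$\mathbb E\big[|\ker_qM|\mid\mathcal G\big]\le2|\mathcal K|+1.$$
If $\ker_qM\ne\mathcal K$, then $|\ker_qM|\ge q|\mathcal K|$, and this has conditional probability at most $3/q$. Hence w.h.p. $\ker_qM$ has a basis supported on the bounded circuits of Lemma 16.

It remains to pass to $\mathbb R$. For such a circuit $S$, the maximal minors of the columns indexed by $S$ are divisible by $q$ and have modulus at most $s_0!<q$. They vanish, so there is a primitive integer kernel vector supported in $S$. Its reduction modulo $q$ is a nonzero multiple of the basis vector. Also, $S$ is a real circuit, since a smaller real support would give a smaller support modulo $q$. These integer vectors are linearly independent. They span the real kernel, because its dimension is at most $\dim\ker_qM$. This proves Theorem 8. ∎

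## 7. Examples and the smallest circuits

This section is deterministic, and the field is $\mathbb R$.

**Example 17.** Each of the following gives a kernel vector supported on non-maximal cells.

(a) *Bare cones, signed case.* Let $\Omega=W\cup\{x\}$. Let $g$ be the oriented boundary of the simplex $\Omega$ with the term $W$ removed, and put $f=\partial g$. Since the boundary of a boundary vanishes, $f$ is supported exactly on the facets of $W$. These have degree one, so $\partial^tf=g$ and $Df=f$. Thus $Mf=0$.

(b) *Wheels, unsigned case, $d=2$.* Join a vertex to a $4$-cycle by four triangles, and suppose the edges of the cycle have degree one. Give these edges the values $1,-1,1,-1$. This is the same cancellation as in the special cycles of [GKSS].

(c) *Trees, unsigned case.* Attach $d-1$ further $d$-cells to each facet of a central $d$-cell, each with its own new vertex. Suppose no other $d$-cell shares a facet with these. Give the central facets the value $d-1$, and all other facets the value $-1$. The sum over neighbours is $d(d-1)-(d-1)d=0$ at a central facet, and $(d-1)-(d-1)=0$ at the others. This example has $d^2+d$ vertices, $d^2$ cells of dimension $d$, and $d^3+1$ facets.

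The following inequality shows that bare cones are extremal.

**Proposition 18.** *Let $S$ be a circuit of size $s\ge2$ in any finite $d$-dimensional complex. Let $X$ be the set of $d$-cells with a facet in $S$, let $v(X)$ be its number of vertices, and put $m=v(X)-|X|$. Then*
$$s\ge\frac{d^2}{d-1}\,m,$$
*unless the matrix is signed and $S$ is the set of facets of $W$ for a bare cone $(W,x)$.*

Call a family $F$ of $d$-cells *connected* if it can be listed so that each cell after the first shares a facet with an earlier one. In such a list, call a cell *redundant* if it brings no new vertex. The number of redundant cells is $j(F)=d+|F|-v(F)$. A facet is *free* in $F$ if it lies in exactly one member of $F$. Let $\phi(F)$ count the free facets.

**Lemma 19.** *Let $F$ be connected, with $j=j(F)$. If $j=0$, then $\phi(F)\ge(d-1)|F|+2$. If $j\ge1$, then $\phi(F)\ge(d-j)|F|$.*

*Proof.* Let $o_\tau$ count the facets of $\tau$ that occur in earlier cells. Counting facets with multiplicity gives $\phi(F)\ge(d+1)|F|-2\sum_\tau o_\tau$. A non-redundant cell other than the first has $o_\tau=1$.

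Let $\tau$ be the $i$-th redundant cell, and let $z$ be the last of its vertices to appear. An earlier-occurring facet of $\tau$ containing $z$ must first occur in the cell that introduced $z$, or in an earlier redundant cell. Each of these $i$ cells shares at most one facet with $\tau$. Including $\tau\setminus\{z\}$, we get $o_\tau\le i+1$. Therefore
$$\phi(F)\ge(d-1)|F|+2-j(j+1)=(d-j)|F|+(j-1)(|F|-j-2).$$
If $j\ge1$, then $|F|\ge j+2$, since the first two cells are not redundant. ∎

*Proof of Proposition 18.* We may assume $m\ge1$. Let $f$ be a kernel vector with support $S$, let $g=\partial^tf$, and let $T\subseteq X$ be the support of $g$. Write $T_1,\dots,T_k$ for the connected components of $T$, and put $j_i=j(T_i)$. By (2.1), every member of $S$ lies in a cell of $T$, and every free facet of $T$ belongs to $S$. Hence
$$s\ge\sum_i\phi(T_i).$$

Every cell of $X\setminus T$ has at least two facets in $S$. Link two components if such a cell has facets from $S$ in both. The resulting graph is connected. Otherwise, restricting $f$ to the facets of one linked class would give a solution of (2.1) with smaller support.

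We can therefore list the components one after another, using at most $k-1$ cells of $X\setminus T$ as links. List the remaining cells last. These have two earlier facets, so they are redundant. A cell that is redundant within its component also remains redundant. Thus $X$ is connected, and $j:=j(X)=d-m$ satisfies
$$j\ge\sum_ij_i+\max(0,|X\setminus T|-k+1).\tag{7.1}$$

From $f^tMf=0$ we have $\sum_\tau g(\tau)^2=\sum_\sigma\deg(\sigma)f(\sigma)^2$. On a free facet $\sigma$ of $\tau\in T$, equation (2.1) gives $f(\sigma)=[\tau:\sigma]g(\tau)/\deg\sigma$. It follows that
$$\sum_{\tau\in T}g(\tau)^2\Big(1-\sum_{\sigma\subset\tau\text{ free in }T}\frac1{\deg\sigma}\Big)\ge0.\tag{7.2}$$
Choose a cell whose bracket is nonnegative, and let $b$ be its number of free facets. By the Cauchy–Schwarz inequality, their degrees sum to at least $b^2$. Each of its other facets lies in a different further cell of $T$. Hence
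$$|X\setminus T|\ge b(b-1),\qquad|T|\ge d+1-b+k.\tag{7.3}$$

**Case 1: $m=d$.** It suffices to prove $s\ge d^2+d+2$. All $j_i$ vanish, so $s\ge(d-1)|T|+2k$. By (7.1) and (7.3), $k-1\ge b(b-1)$. If $k\ge2$, this gives $k\ge b+1$ and $|T|\ge d+2$, and the bound follows.

If $k=1$, then $X=T$, and the free facets have degree one. The last cell in the list has at least $d\ge2$ free facets. By (7.2), some cell has none, so $|T|\ge d+2$. If a cell $\tau$ has exactly $d$ free facets, then $f$ equals $\pm(d-1)g(\tau)\ne0$ on its remaining facet.

For $|T|\ge d+3$, we therefore have $s\ge(d-1)(d+3)+3\ge d^2+d+2$. For $|T|=d+2$, the family is a central cell with one cell attached to each facet, each with its own new vertex. All $(d+1)^2$ facets then lie in $S$.

**Case 2: $1\le m\le d-1$.** It suffices to prove $s>(d+1)m$, because $(d+1)m+1\ge d^2m/(d-1)$. Put $u=b-k$.

If $u\ge1$, then $b\ge2$, and (7.1) and (7.3) give $j-j_i\ge u+1$ for every $i$. Thus $m+u\le d-1$, and Lemma 19 gives $\phi(T_i)\ge(m+u)|T_i|$. Therefore
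$$s\ge(m+u)(d+1-u)>(d+1)m.$$

If $u\le0$, then $|T|\ge d+1$. Lemma 19 gives $\phi(T_i)\ge m|T_i|$, with strict inequality unless $j_i=j$. So $s\ge(d+1)m$. Equality requires that $|T|=d+1$, that $S$ be exactly the set of free facets, and that every $j_i$ equal $j\ge1$. By (7.1), we then have $k=1$ and $X=T$.

In this situation, $g(\tau)=\nabla f(\tau)$ equals $g(\tau)$ times the number of free facets of $\tau$. Each cell thus has exactly one free facet. It follows that $s=d+1$, $m=1$ and $v(X)=d+2$. So $X$ consists of all but one of the $d$-cells on $d+2$ vertices, and is a bare cone. In the unsigned case, (2.1) at the shared facets would give $g(\tau)+g(\tau')=0$ for all distinct $\tau,\tau'\in T$. This is impossible, since $|T|\ge3$. ∎

## 8. Counting circuits

We now return to the unconditioned model. A *pattern* $(X,S)$ consists of a set $X$ of $d$-cells and a set $S$ of $(d-1)$-cells. It *occurs* if $X\cup S\subseteq Y$ and every $d$-cell of $Y$ with a facet in $S$ belongs to $X$.

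Suppose $\lambda\le C_0\log n$. If a pattern has bounded size and generates a complex with $n_r$ cells of dimension $r$, then
$$\mathbb P((X,S)\text{ occurs})=(1+o(1))\,e^{-\lambda|S|}\prod_{r=1}^dp_r^{n_r}.\tag{8.1}$$
Indeed, given $X\cup S\subseteq Y$, each outside vertex independently forms a $d$-cell with some member of $S$ with probability $|S|\lambda/n+O(p_d^2)$. Further $d$-cells on the vertices of the pattern appear with probability $O(p_d)$. In particular, a pattern on $v$ vertices has an expected number of occurring copies of order
$$n^{v-|X|}\lambda^{|X|}e^{-\lambda|S|}.\tag{8.2}$$

We regard a maximal cell and the three examples as patterns, with $S$ the support of the kernel vector. The next lemma is a standard moment computation. For maximal cells in the Linial–Meshulam complex, see [KP].

**Lemma 20.** *Suppose $\lambda\le C_0\log n$, and let $\mu_n$ be the expected number of occurring copies of one of these four patterns. If $\mu_n\to\mu\in(0,\infty)$, their number converges in law to $\mathrm{Poisson}(\mu)$. If $\mu_n\to\infty$, the largest number of vertex-disjoint occurring copies tends to infinity in probability.*

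*Proof.* Assume $\liminf\mu_n>0$. By (8.1), vertex-disjoint $k$-tuples contribute $(1+o(1))\mu_n^k$ to the $k$-th factorial moment.

For other tuples that can occur together, add the copies one at a time. Suppose a copy shares $v'\ge1$ vertices, $t'$ members of $X$ and $s'$ members of $S$ with the union of the earlier patterns. It then contributes a factor
$$O\big(\mu_n/(n^{v'}p_d^{t'}e^{-\lambda s'})\big).$$
For maximal cells and trees, distinct occurring copies have $t'=s'=0$, so the factor is $o(\mu_n)$.

For cones and wheels, $s'=t'$, because each $d$-cell has exactly one facet of degree one. If the pattern has $v$ vertices and $|X|=t$, the denominator has order $\mu_n^{t'/t}n^{v'-vt'/t}$. In both patterns, $v'>vt'/t$ unless $t'=t$ and $v'=v$. The factor is therefore always $O(\mu_n)$. For the first copy that meets an earlier one, $t'<t$, and the factor is $o(\mu_n)$.

Thus overlapping tuples contribute $o(\mu_n^k)$, which gives the Poisson limit. If $\mu_n\to\infty$, Chebyshev's and Markov's inequalities give w.h.p. $(1+o(1))\mu_n$ copies and $o(\mu_n^2)$ intersecting pairs. Turán's theorem gives the last assertion. ∎

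For $\lambda\ge C_0\log n$, both matrices are w.h.p. invertible, which also forces $N_{d-1}(Y)=B(Y)=0$. Passing to subsequences, we may assume $\lambda\le C_0\log n$ in the remaining proofs.

*Proof of Theorem 5.* By Theorem 8, the kernel is w.h.p. spanned by vectors on circuits whose patterns belong to finitely many isomorphism types. By (8.2), no type with $s\ge\frac{d^2}{d-1}m$ occurs w.h.p. Proposition 18 leaves only maximal cells and, in the signed case, bare cones.

Two distinct bare cones with intersecting supports have the same apex, and their bases share one facet. Together they have $d+3$ vertices and $2d+1\ge d+3$ cells of dimension $d$. By (8.2), no such pair occurs w.h.p. The kernel vectors of maximal cells and bare cones therefore have disjoint supports, and both formulas follow. ∎

*Proof of Theorem 6.* By (8.1), $\mathbb EB(Y)\sim\xi_n\asymp n(\lambda e^{-\lambda})^{d+1}$. For $\lambda\ge1$, this tends to zero if $\omega_n\to\infty$ and to infinity if $\omega_n\to-\infty$. A finite positive limit forces $\omega_n=O(1)$.

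Theorem 5 applies whenever $\omega_n$ is bounded below. With Markov's inequality and Lemma 20, it gives the first and third assertions of (i). The second follows from Lemma 20, since disjoint bare cones give independent kernel vectors beyond those of maximal cells.

For (ii), apply the same argument to trees and wheels. Their expected numbers have orders $n^d\lambda^{d^2}e^{-(d^3+1)\lambda}$ and $n\lambda^4e^{-4\lambda}$, which diverge in the stated ranges. ∎

*Proof of Theorem 7(i).* By (8.1),
$$\mathbb EN_{d-1}(Y)\sim\frac{n^de^{-\lambda}}{d!}\prod_{r=1}^{d-1}p_r^{\binom d{r+1}}.$$
If $\lambda-d\log n\to-\infty$, Lemma 20 gives a zero row w.h.p. In the other two cases, Theorems 5 and 6 show that both nullities equal $N_{d-1}(Y)$ w.h.p. The conclusions follow from Markov's inequality and Lemma 20. ∎
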